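# WHY DO STALE READS CYCLE? A SHORT PROOF OF THE EXACT SETTLING THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose $n$ players take turns revising their actions in a finite exact-potential game, and each moves only when its estimated gain exceeds $\delta$. Cost estimates err by at most $\eta$, information about opponents is at most $q$ rounds old, and one opponent can shift a player's cost by at most $L$. How large must $\delta$ be to force termination? The main technical theorem of Anonymous (2026) gives the exact answer, $\delta\ge 2\eta+L\min\{2q,n-1\}$. We give a short, self-contained proof of the full statement. For necessity, the players stand in a row on a ring, each pays for the others within distance $q$, and the rear player repeatedly jumps to the front. A reflection shows that the jump gains nothing, and one count shows that it appears to escape exactly $\min\{2q,n-1\}$ neighbors. For sufficiency, potential descent covers short delays as before. At long delays, every move lowers the mover's best-case cost.

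## 1 INTRODUCTION

An agent that revises shared state using an old copy may mistake a useless change for an improvement. An acceptance margin guards against this. Anonymous (2026, Theorem H.7), hereafter *the source*, determines the smallest margin that guarantees termination when players update one at a time. That theorem is the source's main technical result and is our subject.

Most of the original proof concerns the lower bound. Its game gives each player a binary and a ternary counter. Nearby players interact through parity terms, twisted where the indices wrap around. When $2q>n-1$, the remaining pairs interact through oriented ternary terms. True and apparent gains are computed for each kind of term. Evaluation errors are then assigned along the trajectory, which requires a proof that no profile receives two different errors.

We replace this construction with one cost rule: pay $L$ for each player near you. The expression $\min\{2q,n-1\}$ then arises by intersecting two intervals.

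The proof is simpler in three ways:

- **One interaction for all delays.** The lower bound has no case distinction on $n$ or $q$. Its two gain computations are a reflection and a count.
- **Errors given by a formula.** Positive costs are overestimated and zero costs are underestimated. The scores are stationary by definition, so no consistency argument is needed.
- **Descent at long delays.** One chain of inequalities shows that best-case cost decreases. This replaces a summation around a hypothetical cycle of actions.

**Related work.** The threshold is due to the source, whose proof is the only earlier one we know. We keep its short-delay argument, its round-robin schedule and read pattern, its use of errors $\pm\eta$, and its idea of starting the run with a one-time surcharge. Its Proposition H.6, which treats $q=n-1$, is the closest construction to ours. At that delay, our game restricted to its recurrent actions has the same costs as that proposition's ternary game. The distance rule is what covers every other delay without a second gadget.

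Potential descent goes back to Rosenthal (1973) and Monderer & Shapley (1996). The source credits Kearns et al. (2015) for the fresh-read calculation that subtracts twice the error from the margin. Fischer & Vöcking (2005) and Nisan et al. (2008) study cycling under outdated information in other models. Our game is a bilateral symmetric interaction game in the sense of Ui (2000), and similar interference costs are standard in channel selection (Yamamoto, 2015). The long-delay argument uses the familiar fact that disjoint intervals are ordered by their lower endpoints, as in the theory of interval orders (Fishburn, 1970). The proofs below assume no result from these works.

## 2 MODEL

Players $i\in\{0,\dots,n-1\}$ have finite nonempty action sets $S_i$ and costs $c_i:S\to\mathbb R_{\ge0}$, where $S=\prod_iS_i$. An *exact potential* is a function $\Phi:S\to\mathbb R$ such that
$$\Phi(s)-\Phi(b,s_{-i})=c_i(s)-c_i(b,s_{-i})\qquad\text{for all } i,\ s\in S,\ b\in S_i.$$
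The game has *influence at most $L$* if $|c_i(s)-c_i(s')|\le L$ whenever $s$ and $s'$ differ only in the action of one player $j\ne i$. Changing $d$ opponents one after another therefore changes $c_i$ by at most $Ld$.

**Definition 2.1 (Stale-read dynamics).** Fix a margin $\delta>0$. Let $s^t$ be the profile at the start of round $t\ge0$, and put $s^t=s^0$ for $t<0$. In round $t$, one player $i$ is active. It reads a profile $r$ with
$$r_i=s_i^t,\qquad r_j=s_j^{\,t-d_j}\ \text{ for some } d_j\in\{0,\dots,q\}\quad(j\ne i).$$
The *age* of the read is the least possible value of $\max_j d_j$. The player has a score function $\hat c_i^{\,t}:S\to\mathbb R$ with $|\hat c_i^{\,t}-c_i|\le\eta$ everywhere. An action $b\ne s_i^t$ *qualifies* if its *reported gain* satisfies
$$\hat c_i^{\,t}(r)-\hat c_i^{\,t}(b,r_{-i})>\delta.$$
The player either moves to a qualifying action or stays. The *true gain* of a move to $b$ is $c_i(s^t)-c_i(b,s^t_{-i})$.

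A run *terminates* if it has finitely many moves. It is *fair* if each player is active infinitely often. It is *exhaustive* if the active player always evaluates all its alternatives and moves whenever one qualifies, choosing by a declared selection rule. Scores are *stationary* if they do not depend on $t$.

**Theorem 2.2 (Exact threshold; Anonymous, 2026, Theorem H.7).** *Let $n\ge2$, $1\le q\le n-1$, $L>0$ and $\eta\ge0$, and put $k=\min\{2q,n-1\}$.*

1. *If $\delta\ge2\eta+Lk$, every run terminates in every finite $n$-player exact-potential game of influence at most $L$.*
2. *If $0<\delta<2\eta+Lk$, some such game, with nonnegative costs and stationary scores, has a fair exhaustive run that does not terminate. Its largest read age is exactly $q$. After finitely many rounds, each move has true gain $0$ and reported gain $2\eta+Lk$.*

Part 1 permits unfair schedules, partial scans and declined candidates, while part 2 uses none of them. The threshold is therefore exact with or without these relaxations.

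## 3 A RING GAME WITH AN EXACT POTENTIAL

The *sites* are the elements of $\mathbb Z_{3n}$. Two sites are *near* if their cyclic distance is at most $q$. Player $i$ chooses a site $x_i$ and a flag $f_i\in\{0,1\}$. The flag serves only to start the run. With $H=2\eta+2Ln$, define
$$
c_i(s)=L\cdot\#\{j\ne i: x_j\text{ is near }x_i\}+Hf_i,
\qquad
\hat c_i(s)=\begin{cases}c_i(s)+\eta,&c_i(s)>0,\\ -\eta,&c_i(s)=0.\end{cases}
$$
The costs are nonnegative, and the scores are stationary with error $\eta$.

**Proposition 3.1 (Ring potential).** *The ring game has an exact potential and influence at most $L$.*

*Proof.* Take $\Phi(s)=L\cdot\#\{i<j:x_i\text{ is near }x_j\}+H\sum_if_i$. The terms involving player $i$ sum to $c_i(s)$, so $\Phi$ is an exact potential. One opponent changes the count in $c_i$ by at most one. □

## 4 THE THRESHOLD

### 4.1 Termination at and above the threshold

*Proof of Theorem 2.2, part 1.* Suppose player $i$ moves from $a$ to $b$ at profile $s$, having read $r$. Each of the two scores errs by at most $\eta$, so
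$$c_i(a,r_{-i})-c_i(b,r_{-i})>\delta-2\eta\ge Lk.\tag{1}$$

Suppose $k=2q$. Only a player who moved in the last $q$ rounds can be misread, so $r$ and $s$ differ in at most $q$ opponents. Replacing $r$ by $s$ changes each cost in (1) by at most $Lq$. The true gain is thus positive, and $\Phi$ strictly decreases.

Suppose $k=n-1$. Let $m_i(a)=\min_{y\in S_{-i}}c_i(a,y)$ be the best-case cost of $a$. A minimizing $y$ differs from $r_{-i}$ in at most $n-1$ opponents, so (1) gives
$$m_i(a)\ \ge\ c_i(a,r_{-i})-L(n-1)\ >\ c_i(b,r_{-i})\ \ge\ m_i(b).$$
Hence $\sum_jm_j(s_j)$ strictly decreases.

In either case, every move lowers a fixed function on the finite set $S$. □

### 4.2 Cycling below the threshold

*Proof of Theorem 2.2, part 2.* In the ring game, start player $i$ on site $i$ with flag $1$. In round $t$, player $t\bmod n$ reads the profile $s^{t-q}$ and evaluates all its alternatives. Its selection rule prefers the *jump*: advance $n$ sites and set the flag to $0$. We show by induction on $t$ that the jump always qualifies.

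If all earlier rounds were jumps, then for each $0\le u\le t$ the players in $s^u$ occupy the sites
$$u,\ u+1,\ \dots,\ u+n-1,\tag{2}$$
with player $u\bmod n$ at the rear site $u$. A player's turns are $n>q$ rounds apart, so the read $s^{t-q}$ shows the mover's current action and is admissible. For $t\ge q$ its age is exactly $q$, because it shows the mover of round $t-q$ on a site that this player has not occupied since.

For $t<n$, the jump clears the mover's flag. The current action scores at least $H+\eta$, and the jump scores at most $L(n-1)+\eta$. The reported gain is at least $H-L(n-1)=2\eta+L(n+1)>\delta$.

For $t\ge n$, the mover's flag is already $0$, so only sites matter. Subtract $t$ from all site labels, so that the jump goes from $0$ to $n$ (Figure 1).

*True gain.* By (2), the opponents occupy $1,\dots,n-1$. The reflection $x\mapsto n-x$ preserves this set and all distances, and it swaps $0$ with $n$. The true gain is $0$.

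*Reported gain.* By (2) with $u=t-q$, the read shows the opponents on the nonzero sites of $[-q,\,n-1-q]$. The sites near $0$ form $[-q,\,q]$, and those near $n$ form $[n-q,\,n+q]$. All three intervals lie in $[-q,\,n+q]$, whose $n+2q+1<3n$ integers are distinct sites. So the read shows no opponent near $n$, and exactly
$$q+\min\{q,\,n-1-q\}=k$$
opponents near $0$. Since $Lk>0$, the reported gain is $(Lk+\eta)-(-\eta)=2\eta+Lk>\delta$.

Thus every round is a jump. The run is fair and exhaustive, and it does not terminate. □

```
site     -3  -2  -1   0   1   2   3   4   5
true      .   .   .   M   o   o   o   o   T
read      o   o   o   M   o   .   .   .   T
```

Figure 1: A jump for $n=5$ and $q=3$. The mover M and its target T are each near three opponents. In the read, M is near four and T is near none.

**Remark 4.1 (Further properties of the witness).** The ring game is symmetric, and one game and run serve every $\delta$ below the threshold. From round $n$ on, the jump receives the least possible score, $-\eta$, so it is a perceived best response. Each player uses only four actions. Deleting the others gives a four-action witness, compared with seven actions in the source.

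**Remark 4.2 (Coherent snapshots).** Every read above is one whole past profile. The threshold therefore remains exact if reads must be coherent snapshots with a current own coordinate. The source expressly does not claim this version, although the reads in its periodic phase are also snapshots.

## 5 SCOPE BOUNDARY AND LIMITATIONS

As in the source, the lower bound exhibits one schedule and one selection rule. It does not say that every run of the ring game cycles. The source derives its upper bound from more general statements, which also cover simultaneous writes and centered costs (its Proposition H.1 and Theorems H.2 and H.5). The threshold does not need that generality, and we do not reprove those statements.

The source also gives an elementary boundary for fresh reads. If each reported gain is an arbitrary number within $\beta$ of the true gain, all runs in all finite exact-potential games terminate exactly when $\delta\ge\beta$. We claim no simplification there and recall its argument for completeness. If $\delta\ge\beta$, each move has true gain greater than $\delta-\beta\ge0$, so $\Phi$ strictly decreases. If $0<\delta<\beta$, one player with two zero-cost actions can report gain $\beta$ in both directions and alternate forever.

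## 6 CONCLUSION

The ring game explains both terms of the threshold $2\eta+L\min\{2q,n-1\}$. A comparison uses two scores, which accounts for $2\eta$. A read that is $q$ rounds old shifts the row back by $q$ sites, so the rear player sees its destination as free and its own neighborhood as crowded. That neighborhood has $2q$ other sites, and there are only $n-1$ opponents to fill them.

## REPRODUCIBILITY STATEMENT

Sections 3 and 4 contain the entire proof of Theorem 2.2. It uses no computation or data.

## AI USE STATEMENT

An AI system developed the proof and wrote this paper. The proof has not been machine-checked.
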